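# The Optimal Max-Rank of Singular Kernel Matrices on Neighboring Hypercubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place $n$ independent uniform particles in each of two hypercubes of $\mathbb R^d$ that share a $d'$-dimensional face. Singh and Ambikasaran bounded the expected rank needed to approximate the kernel matrix to a fixed relative max-norm accuracy $\delta$ by $O(\log n)$ if $d'=0$ and by $O(n^{d'/d})$ otherwise. We prove that, for nondegenerate asymptotically smooth kernels of nonzero order, the mean and variance of the least such rank are **bounded independently of $n$**. For the non-polynomial power kernels $|x-y|^{-\alpha}$ we determine the expected rank up to constant factors, **simultaneously for all $n$ and all $\delta\le 1/2$**, in every dimension and for every type of contact. For the logarithmic kernel and fixed $\delta\le1/8$, the expected rank is bounded if $d'=0$ and is of exact order $\log n$ otherwise. The results also hold for particle densities bounded above and away from zero.

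**Keywords:** Numerical rank, Maximum norm, Singular kernels, Random particles, Hierarchical matrices, Kolmogorov widths.

**AMS Subject Classifications:** 65F55, 41A46, 60D05.

## 1 Introduction

Dense kernel matrices appear in integral equations, particle simulation and Gaussian process regression. The fast multipole method [10] and hierarchical matrices make them tractable by compressing the blocks that couple separated clusters. Weakly admissible formats [11, 14] also compress blocks that couple touching clusters, so their cost depends on how the rank of such a block grows with the number of particles.

Singh and Ambikasaran [16] studied this question for random particles in two hypercubes sharing a $d'$-dimensional face. For a fixed relative max-norm tolerance $\delta$, their main theorem gives an approximation of expected rank $O(p\log n)$ when $d'=0$ and $O(pn^{d'/d})$ when $d'\ge1$. Here $p=O(\log^d(1/\delta))$ is the far-field rank. They bound the variance by $O((n^{d'/d}\log\log\log n)^2)$.

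In this article we study the **least possible** rank $p_\delta$ under the same error criterion. For example, for the kernel $1/|x-y|$ on face-sharing cubes in $\mathbb R^3$ we prove, for all $n\ge1$ and $0<\delta\le1/2$,
$$
\mathbb E[p_\delta]\asymp\min\Big\{\delta^{-4/3},\ \ n^{2/3}\log^{2/3}\big(2+\delta^{-4/3}n^{-2/3}\big),\ \ n\Big\}.
$$
The growth like $n^{2/3}$ therefore stops when $n$ reaches the order $\delta^{-2}$.

### Existing Work vs. Our Approach

Weak admissibility was introduced in one dimension in [11]. In that setting rational approximation gives strong upper bounds [2, 19]. For particles on a grid in any dimension, Khan, Kandappan and Ambikasaran [14] state the bound $O(\rho\log^{d-d'}(\rho/\delta))$, where $\rho=\log n$ or $n^{d'/d}$. These growth rates continue to guide the design of hierarchical formats [13]. For very small $\delta$ and $d'\ge1$, our general upper bound has the same form as that of [14]. We know of no earlier matching lower bound for neighboring cubes in general dimension.

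A separate line of work obtains entrywise approximations of rank $O(\delta^{-2}\log n)$ from random embeddings [6, 17, 18]. We use this tool for the logarithmic kernel. For the other kernels we distribute the rank among dyadic levels and compress each level by a finite-dimensional width estimate. This is the method of Maiorov [15] and Kashin [12] for widths of Sobolev classes, and we use it with the estimate of Garnaev and Gluskin [9]. For unbounded kernels we combine it with a count of close source–target pairs.

The lower bounds start from a classical expansion in spherical harmonics, which we transfer to random samples by a Remez inequality. Vanishing moments, as in wavelet compression [3], then decouple many cells along the shared face.

### Highlights of the Article

- For nondegenerate kernels of nonzero order (Definition 2.2) and fixed $\delta$, the mean and variance of the max-rank are $O(1)$. This covers six of the seven kernels tested in [16].
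- For non-polynomial power kernels, the upper and lower bounds match over the whole range of $n$ and $\delta$.
- For the seventh kernel, $\log|x-y|$, and fixed $\delta\le1/8$, the bound $O(\log n)$ becomes $O(1)$ and the bound $O(n^{d'/d})$ becomes $\Theta(\log n)$.

### Outline of the Article

Section 2 contains the definitions and the results we quote. Section 3 states the theorems. Section 4 develops the probabilistic estimates, the low-rank construction and the tools for the lower bounds, and Section 5 proves the theorems. Section 6 relates them to the published experiments, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Some Notations and Definitions

**Domains.** Write $s=d'\in\{0,\dots,d-1\}$ and $D=2d-s$. The source and target domains are
$$Y=[0,1]^d,\qquad X=[0,1]^s\times[-1,0]^{d-s}.$$

**Particles.** The targets $x_1,\dots,x_n\in X$ and the sources $y_1,\dots,y_n\in Y$ are independent. Each family is identically distributed, with a density taking values in $[\Lambda^{-1},\Lambda]$. The case $\Lambda=1$ is the model of [16]. The kernel matrix is $K=(\mathcal K(x_i,y_j))_{i,j}$.

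**Constants.** Positive constants $c,C$, and those implied by $\asymp$, may depend on $d$, $s$, $\Lambda$ and the kernel. They never depend on $n$ or $\delta$. Throughout, $0<\delta\le1/2$.

**Definition 2.1 (Max-rank).** Let $\|A\|_{\max}=\max_{i,j}|A_{ij}|$, and put
$$
p_\delta=\min\{\operatorname{rank}\tilde K:\|K-\tilde K\|_{\max}<\delta\|K\|_{\max}\},\qquad
\operatorname{rk}_\epsilon(A)=\min\{\operatorname{rank}B:\|A-B\|_{\max}\le\epsilon\}.
$$
We set $p_\delta=0$ if $K=0$.

Complex approximants are allowed. For real $K$, taking the real part at most doubles the rank. The quantity $\operatorname{rk}_\epsilon$ does not increase on passing to a submatrix, and $\operatorname{rk}_{\epsilon+\epsilon'}(A+A')\le\operatorname{rk}_\epsilon(A)+\operatorname{rk}_{\epsilon'}(A')$.

**Definition 2.2 (Order of a kernel).** A continuous kernel $\mathcal K:\operatorname{int}X\times\operatorname{int}Y\to\mathbb C$, smooth in $y$, has *order* $\alpha\in\mathbb R$ if, for some $\beta\ge1$,
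$$
|\partial_y^a\mathcal K(x,y)|\le\beta^{1+|a|}\,a!\,|x-y|^{-\alpha-|a|}\qquad\text{for all multi-indices with }|a|>-\alpha. \tag{2.1}
$$
For $\alpha>0$ it is *nondegenerate* if $|\mathcal K(x,y)|\ge c|x-y|^{-\alpha}$ whenever $|x-y|\le r_0$, for some $r_0>0$. For $\alpha<0$ it is nondegenerate if it is not identically zero.

The *far-field exponent* $\mu$ may always be taken to be $d$. We may take $\mu=d-1$ if $d\ge2$ and $P(\partial_y)\mathcal K=0$ for some nonzero polynomial $P$.

Condition (2.1) is the usual asymptotic smoothness. It is a scale-invariant form of the analyticity used in [14, 16].

**Model kernels.** Let $\mathcal G_\alpha=|x-y|^{-\alpha}$ for $\alpha\ne0$, and $\mathcal G_0=\log|x-y|$. We always exclude the values of $\alpha$ for which $\mathcal G_\alpha$ is a polynomial on $X\times Y$. These are the negative even integers and, if $d=1$, all negative integers. For the model kernels we fix
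$$
\mu=d-1\ \text{ if } d-\alpha\in\{2,4,6,\dots\},\qquad \mu=d\ \text{ otherwise.}
$$
In the first case $\Delta^{(d-\alpha)/2}\mathcal G_\alpha=0$.

For real $z\neq0$, the function $r=(\sum\zeta_i^2)^{1/2}$ is holomorphic, and close to $|z|$, on the polydisc of radius $c|z|$ about $z$. Cauchy's estimates therefore show that $\mathcal G_\alpha$ has order $\alpha$ and that $e^{ir}/r$ has order $1$. They also show that, if $f$ is analytic near $[0,2\sqrt d]$, then $f(r)$ has order $-1$ and $f(r)-f'(0)r$ has order $-2$.

### 2.2 Kernel Matrix Approximation

**Lemma 2.1.** For the identity matrix $I_Z$ and every $b>0$, we have $\operatorname{rk}_{b^{-1/2}}(I_Z)\le Cb\log(2+Z/b)$.

*Proof.* If $b\le1$, use the zero matrix. Otherwise use the Garnaev–Gluskin theorem [9]: for $1\le r<Z$, some $r$-dimensional subspace of $\mathbb R^Z$ is within $\ell_\infty$-distance $C\sqrt{\log(1+Z/r)/r}$ of every Euclidean unit vector. Apply it to the columns of $I_Z$, with $r=\lceil C'b\log(2+Z/b)\rceil$ and $C'$ large. If $r\ge Z$ there is nothing to prove. ∎

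**Lemma 2.2** ([17]; see [6, Theorem 1.3]). Let $U,V$ be real matrices with $n$ rows each, and let these rows have Euclidean norm at most $a$ and $b$, respectively. For $0<\epsilon<1$,
$$\operatorname{rk}_{\epsilon ab}(UV^T)\le\lceil9\epsilon^{-2}\log(3n^2)\rceil .$$

**Lemma 2.3.** Let $B\subset\mathbb R^d$ be a ball, and let $\mathcal P$ be a linear space of real polynomials of degree at most $k$ that contains the constants. Let $S$ consist of at least $C\dim\mathcal P$ independent uniform points of $B$. With probability at least $0.99$, every $x\in B$ admits weights $w_x\in\mathbb R^S$ with
$$\|w_x\|_1\le(8d)^k,\qquad f(x)=\sum_{\xi\in S}w_x(\xi)f(\xi)\quad\text{for all }f\in\mathcal P.$$

*Proof.* The sets $\{f>0\}$, $f\in\mathcal P$, form a class of VC dimension at most $\dim\mathcal P$. By the $\varepsilon$-net theorem [4], with probability at least $0.99$ the sample meets every such set of relative measure at least $1/4$.

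On this event, let $f\in\mathcal P$ and $a=\max_S|f|$. The sets $\{f>a\}$ and $\{-f>a\}$ miss $S$, so $E=\{x\in B:|f(x)|\le a\}$ has $|E|\ge|B|/2$. The Brudnyi–Ganzburg inequality [5],
$$\sup_B|f|\le(4d|B|/|E|)^k\sup_E|f|,$$
gives $\sup_B|f|\le(8d)^k\max_S|f|$. The weights now come from the Hahn–Banach theorem. ∎

## 3 Main Results

Let $\alpha\neq0$. For $s\ge1$, define $\theta$ by
$$
\frac1\theta=\frac12+\frac{\alpha}{2d-s}\quad(\alpha>0),\qquad\quad \frac1\theta=\frac12+\frac{|\alpha|}{s}\quad(\alpha<0).
$$
Put $R=\delta^{-\theta}$ and $N=n^{s/d}$. The rate $\Phi=\Phi(n,\delta)$ is
$$
\Phi=\begin{cases}
\min\{R,\ NL^{\mu(1-s/d)},\ n\},\quad\text{with } L=\log(2+R/N), & s\ge1,\\[4pt]
L^\mu\min\{L,\ \log(1+n/L^\mu)\},\quad\text{with } L=\log(2/\delta), & s=0.
\end{cases}
$$

> **Theorem 3.1 (Expected Rank Growth).** For a nondegenerate kernel of order $\alpha\ne0$, all $n\ge1$ and all $0<\delta\le1/2$,
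> $$\mathbb E[p_\delta]\le\big(\mathbb E[p_\delta^2]\big)^{1/2}\le C\Phi .$$
> In particular, uniformly in $n$:
>
> (i) for vertex-sharing domains, $\mathbb E[p_\delta]\le C\log^{\mu+1}(2/\delta)$;
>
> (ii) for $d'\ge1$, $\mathbb E[p_\delta]\le C\delta^{-\theta}$, where $\theta<2$.

> **Corollary 3.2 (Variance of the Rank).** Under the same assumptions, $\operatorname{Var}(p_\delta)\le C\Phi^2$. For fixed $\delta$, this is bounded in $n$.

> **Theorem 3.3 (Sharpness).** We have $\mathbb E[p_\delta]\asymp\Phi$ in each of the following cases.
>
> (i) The kernel is a non-polynomial power $|x-y|^{-\alpha}$, $\alpha\ne0$. Here $s$, $n\ge1$ and $0<\delta\le1/2$ are arbitrary.
>
> (ii) $s\ge1$ and $\delta^{-\theta}\le n^{s/d}$. The kernel is either nondegenerate of order $\alpha>0$, or equal to $f(|x-y|)$ with $f$ analytic near $[0,2\sqrt d]$ and $f'(0)\ne0$ (so that $\alpha=-1$).

For the logarithm, put $L=\log(2/\delta)$ and
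$$
\Phi_0=\min\{NL^{\mu(1-s/d)},\,n\}\quad(s\ge1),\qquad\quad \Phi_0=L^\mu\log(1+n/L^\mu)\quad(s=0).
$$

> **Theorem 3.4 (Logarithmic Kernel).** Let $\mathcal K=\log|x-y|$.
>
> (i) If $s=0$, then $(\mathbb E[p_\delta^2])^{1/2}\le C/\delta$.
>
> (ii) If $s\ge1$, then $(\mathbb E[p_\delta^2])^{1/2}\le C\delta^{-2}\log(2n)$. Moreover, $\mathbb E[p_\delta]\ge c\log n$ for $\delta\le1/8$.
>
> (iii) If $\delta\le1/n$, then $\mathbb E[p_\delta]\asymp\Phi_0$ for every $s$.

Table 1 applies these theorems to the seven kernels of [16].

| Kernel, with $r=\lvert x-y\rvert$ | $\alpha$ | 2D edge | 3D edge | 3D face |
|---|---|---|---|---|
| $1/r,\ e^{ir}/r$ | $1$ | $\delta^{-6/5}$ | $\delta^{-10/7}$ | $\delta^{-4/3}$ |
| $r,\ \sin r,\ e^{-r},\ (1+r)^{-1/2}$ | $-1$ | $\delta^{-2/3}$ | $\delta^{-2/3}$ | $\delta^{-1}$ |
| $\log r$ | $0$ | $\log n$ | $\log n$ | $\log n$ |
| Upper bound in [16] | | $pn^{1/2}$ | $pn^{1/3}$ | $pn^{2/3}$ |

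*Table 1: Exact order of $\mathbb E[p_\delta]$ for fixed $\delta\le1/8$ and large $n$. In the row for $\log r$, the dependence on $\delta$ is suppressed.*

## 4 Fundamental Framework and Problem Setup

### 4.1 Distribution of Close Pairs

Let $r_{\min}=\min_{i,j}|x_i-y_j|$, and let $\mathcal N(t)$ be the number of pairs $(i,j)$ with $|x_i-y_j|\le t$. A *cell of size* $t\le1$ is a set $(z,0)+t(X\cup Y)$ with $z\in[0,1-t]^s$. It has a target half and a source half.

Each particle law is a mixture containing the uniform law with weight $1/\Lambda$. By Chernoff's bound, we can couple the particles with a Poisson process $\Pi$ of constant intensity $n/(2\Lambda)$ on $X\cup Y$ so that
$$
\mathbb P(\text{every point of }\Pi\text{ is a particle})\ge1-Ce^{-cn}. \tag{4.1}
$$
Call a cell *full* if both halves meet $\Pi$. With $\lambda=nt^d$, a cell of size $t$ fails to be full with probability
$$
1-(1-e^{-\lambda/(2\Lambda)})^2\le\exp(-c\min\{\lambda,\lambda^2\}), \tag{4.2}
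$$
independently for non-overlapping cells.

**Lemma 4.1.** For $t>0$ and $w=nt^{D/2}$,
$$
\mathbb E[\mathcal N(t)]\le Cw^2,\qquad\|\mathcal N(t)\|_{L^2}\le C(1+w^2),\qquad\mathbb P(r_{\min}>t)\le Ce^{-cw}.
$$

*Proof.* The first two bounds are trivial for $t>1$, so let $t\le1$. A given pair is within distance $t$ with probability at most $Ct^{d-s}t^d=Ct^D$. Two pairs sharing one particle are both within distance $t$ with probability at most $Ct^{D+d}$. Since $nt^d\le w$, we get $\mathbb E[\mathcal N(t)^2]\le C(w^4+w^3+w^2)$.

There are $\lfloor1/t\rfloor^s$ non-overlapping cells of size $t$, and $t^{-s}\min\{\lambda,\lambda^2\}\ge\min\{w,w^2\}\ge w-1$. By (4.1) and (4.2), $\mathbb P(r_{\min}>2\sqrt d\,t)\le Ce^{-cw}$. As $r_{\min}\le2\sqrt d$ always, the last bound follows. ∎

Put
$$H=n^{2\max\{\alpha,0\}/D}.$$
For a nondegenerate kernel of order $\alpha\ne0$, there are an event $\Omega$ and a random variable $W\ge1$ with
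$$
\mathbb P(\Omega^c)\le Ce^{-cn},\qquad \mathbb E[W^k]\le C_k\ \text{ for all }k,\qquad\|K\|_{\max}\ge H/W\ \text{ on }\Omega. \tag{4.3}
$$
If $\alpha>0$, take $\Omega=\{r_{\min}\le r_0\}$ and $W=1+C(nr_{\min}^{D/2})^{2\alpha/D}$, and use Lemma 4.1. If $\alpha<0$, choose two balls on whose product $|\mathcal K|\ge c$. Let $\Omega$ be the event that both contain particles, and let $W$ be constant.

In the other direction, Markov's inequality gives
$$
\mathbb P(r_{\min}\ge cn^{-2/D})\ge3/4. \tag{4.4}
$$
On this event, $\|K\|_{\max}\le CH$ for the kernels of Theorem 3.3, and $\|K\|_{\max}\le(2/D)\log n+C$ for the logarithm.

**Lemma 4.2.** Let $s\ge1$, $n\ge C$ and $1\le G\le cN$. With probability at least $3/4$ there are $g\in[cG,G]$ target–source pairs which, after relabeling, satisfy
$$
|x_i-y_i|\le C(G/n^2)^{1/D},\qquad|x_i-y_j|\ge\tfrac12G^{-1/s}\quad(i\ne j).
$$
The ratio of the first bound to the second is at most $C(G/N)^{2d/(sD)}$.

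*Proof.* Put $\ell=G^{-1/s}$ and $t=(C'G/n^2)^{1/D}$. Then
$$nt^d=(C'G/N)^{d/D},\qquad t/\ell=(C')^{1/D}(G/N)^{2d/(sD)},$$
and both are small when $G/N$ is small.

Pack $\lfloor1/\ell\rfloor^s$ cubes of side $\ell$ into the shared face, and shrink each about its center to side $\ell/2$. Each shrunken cube carries at least $c(\ell/t)^s$ non-overlapping cells of size $t$. By (4.2), none of these is full with probability at most $\exp(-c(\ell/t)^sn^2t^{2d})=e^{-cC'}$. Choose $C'$ to make this at most $0.1$.

By Markov's inequality, with probability at least $0.8$ at least half of the cubes carry a full cell. Take one pair from each such cube and apply (4.1). ∎

### 4.2 Hierarchical Subdivision of the Source Domain

Sections 4.2 and 4.3 are deterministic and apply to any kernel of order $\alpha\in\mathbb R$. Let $m$ be the least nonnegative integer greater than $-\alpha$, and let $\eta=8d\beta+2\sqrt d$.

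A dyadic cube $Q\subset Y$ of level $k$ has side $2^{-k}$ and center $c_Q$. Call it *near* $x$ if $|x-c_Q|\le\eta2^{-k}$. The root $Y$ is near every $x\in X$, and the parent of a near cube is near. Let $T_Q$ be the Taylor polynomial of degree less than $m$ of $\mathcal K(x,\cdot)$ at $c_Q$. Thus $T_Q=0$ if $\alpha>0$.

Given $(x,y)$, let $Q_k$ be the half-open cube of level $k$ containing $y$. Let $k^*\ge1$ be the first level at which $Q_k$ is not near $x$. Then
$$
\mathcal K=T_Y+\sum_{k\ge1}\mathcal A_k,\qquad
\mathcal A_k=\mathbf 1_{k\le k^*}\,(T_{Q_k}-T_{Q_{k-1}})+\mathbf 1_{k=k^*}\,(\mathcal K-T_{Q_k}).
$$
Both indicators depend only on $x$ and $Q_k$. On a cube $Q$ of level $k$ we can therefore write
$$
\mathcal A_k(x,y)=\sum_au_{Q,a}(x)\,\big(2^k(y-c_Q)\big)^a .
$$
We claim that
$$
\sum_{|a|=q}|u_{Q,a}(x)|\le C2^{\alpha k}8^{-q}\qquad(q\ge0). \tag{4.5}
$$

For $|a|<m$, the coefficient is either zero or $2^{-k|a|}\partial_y^a(\mathcal K-T_{Q'})(x,c_Q)/a!$, where $Q'$ is the parent of $Q$. On the segment from $c_{Q'}$ to $c_Q$ the last coordinate is at least $2^{-k-1}$, while $x_d<0$. Taylor's theorem and (2.1) at order $m$ thus bound the coefficient by $C2^{-km}2^{k(\alpha+m)}=C2^{\alpha k}$.

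For $|a|\ge m$, the coefficient vanishes unless $|x-c_Q|>\eta2^{-k}$. In that case (2.1) bounds it by $C2^{\alpha k}(\beta/\eta)^{|a|}$. There are at most $d^q$ indices with $|a|=q$, so (4.5) follows. All of $Q$ is then at distance at least $8d\beta2^{-k}$ from $x$, so (2.1) also shows that the Taylor series converges to $\mathcal K$ on $Q$.

Call $Q$ *active* if it contains a source and its parent is near some target. Let $Z_k$ be the number of active cubes of level $k$. Evaluating at the particles gives $K=K_0+\sum_{k\ge1}A_k$, with the following properties.

- **(P1)** $\operatorname{rank}K_0\le C$, and $K_0=0$ if $\alpha>0$. Also $(A_k)_{ij}=0$ when $|x_i-y_j|>3\eta2^{-k}$.
- **(P2)** $A_k=\sum_{q\ge0}U_{k,q}V_{k,q}^T$, where each factor has at most $Z_k(q+1)^d$ columns. The rows of $U_{k,q}$ have $\ell_1$-norm at most $C2^{\alpha k}8^{-q}$, and those of $V_{k,q}$ have $\ell_1$-norm at most $2^d$.
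- **(P3)** $Z_k\le\min\{C2^{sk},\ \mathcal N(3\eta2^{-k})\}$.

In (P2) the columns are indexed by the pairs $(Q,a)$ with $Q$ active and $|a|=q$. The row bounds hold because each target is near at most $C$ cubes per level, each source lies in one cube per level, and $\sum_a2^{-|a|}=2^d$. For (P3), note that each active cube contains a source within distance $3\eta2^{-k}$ of a target, and hence lies within distance $C2^{-k}$ of the shared face.

### 4.3 Low-Rank Matrix Construction

**Lemma 4.3.**

(a) For $k\ge1$, every integer $J\ge0$ and every $b>0$,
$$
\operatorname{rk}_\epsilon(A_k)\le C\big(Z_kJ^\mu+b\log(2+Z_k/b)\big),\qquad\epsilon=2^{\alpha k-J}b^{-1/2}.
$$

(b) If $s\ge1$, then for all integers $k_0\ge0$ and $J\ge1$,
$$
\operatorname{rk}_\epsilon\Big(K_0+\sum_{k\le k_0}A_k\Big)\le C2^{sk_0}J^\mu,\qquad\epsilon=2^{(\alpha-s/2)k_0-J+1}.
$$

*Proof.* (a) Keep the terms $q<J$ of (P2) exactly. Their sum has rank at most $CZ_kJ^d$.

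Suppose that $P(\partial_y)\mathcal K=0$. The derivatives of $\mathcal K(x,\cdot)$ of order less than $J$ at $c_Q$ satisfy $(gP)(\partial_y)\mathcal K=0$ for every polynomial $g$ of degree less than $J-\deg P$. Multiplication by $P$ is injective, so these vectors of derivatives lie in a space of dimension $O(J^{d-1})$ that does not depend on $x$. The coefficients with $|a|<m$ add at most $C$ dimensions. In both cases the rank is therefore at most $CZ_kJ^\mu$.

For $q\ge J$, replace $U_{k,q}V_{k,q}^T$ by $U_{k,q}\tilde I_qV_{k,q}^T$. Here $\tilde I_q$ is the approximation of the identity from Lemma 2.1, with parameter $C'b4^{-q}$. By (P2), the error in this term is at most $C2^{\alpha k}4^{-q}(C'b)^{-1/2}$. For large $C'$ these errors sum to at most $\epsilon$. The ranks sum to at most
$$
C\sum_qb4^{-q}\log\big(2+Z_k(q+1)^d4^q/b\big)\le Cb\log(2+Z_k/b).
$$

(b) Fix an integer $\gamma\ge|\alpha|+s+1$. At level $k=k_0-j$, apply (a) with $b=2^{sk}$ and with $J+\gamma j$ in place of $J$. The error is at most $2^{(\alpha-s/2)k_0-J-j}$, and the rank is at most $C2^{sk_0-sj}(J+\gamma j)^\mu$. Sum over $j\ge0$. ∎

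### 4.4 Lower Bounds in a Single Cell

In Sections 4.4 and 4.5 the kernel is a model kernel $\mathcal G_\alpha$, with $\alpha=0$ allowed. Let $x^*,y^*$ be the centers of $X,Y$, and let $B_X,B_Y$ be the balls of radius $\tau\le1/4$ about them.

Let $\mathcal P_q$ be the space of real polynomials of degree less than $q$. When $\mu=d-1$, we keep only those annihilated by $\Delta^{(d-\alpha)/2}$. Then $\dim\mathcal P_q\le Cq^\mu$. The space $\mathcal P_q$ is invariant under translations and dilations, and it contains the Taylor polynomials of degree less than $q$ of $\mathcal G_\alpha$ in either variable.

**Lemma 4.4.** Fix $\tau$. For every integer $t\ge1$ there are finite subsets of $B_X$ and $B_Y$ on which the matrix of $\mathcal G_\alpha$ satisfies $\operatorname{rk}_{e^{-Ct}}\ge ct^\mu-3$. The constants may depend on $\tau$.

*Proof.* Let $\iota(z)=z/|z|^2$, and put
$$u=\iota(x-y^*)-\iota(x^*-y^*),\qquad v=\iota\big(\iota(y-y^*)-\iota(x^*-y^*)\big).$$
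These Möbius maps send $x^*$ and $y^*$, respectively, to $0$. Hence the images of $B_X$ and $B_Y$ contain the ball $B_\sigma$ about $0$ for all small $\sigma$. From $|\iota(a)-\iota(b)|=|a-b|/(|a||b|)$ we get
$$
|x-y|=\frac{|x-y^*|\,|y-x^*|}{|x^*-y^*|}\,\big(1-2u\cdot v+|u|^2|v|^2\big)^{1/2}.
$$
For $\alpha\ne0$, the prefactor only scales rows and columns by numbers bounded above and below. For $\alpha=0$ it adds a matrix of rank at most $2$. It therefore suffices to treat, on $B_\sigma\times B_\sigma$, the function
$$F(u,v)=(1-2u\cdot v+|u|^2|v|^2)^{-\nu},\qquad\nu=\alpha/2,$$
or, when $\alpha=0$, its derivative in $\nu$ at $\nu=0$.

Let $Y_{l,i}$ be real homogeneous harmonic polynomials of degree $l$ that form an orthonormal basis for the uniform probability measure on the sphere. The polynomials $e=|u|^{2j}Y_{k-2j,i}(u)$ form a basis of the homogeneous polynomials of degree $k$, orthonormal on the sphere. With $(\cdot)_j$ the rising factorial,
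$$
F(u,v)=\sum_ec_e\,e(u)e(v),\qquad c_e=\frac{(\nu)_{k-j}\,(\nu-d/2+1)_j}{(d/2)_{k-j}\;j!}. \tag{4.6}
$$
This expansion is classical (compare [8]). For $d\ge3$ it follows from the generating function $F=\sum_k(|u||v|)^kC_k^{\nu}(\cos\omega)$, where $\omega$ is the angle between $u$ and $v$, the connection formula [7, §18.18(iv)]
$$
C_k^\nu=\sum_{j\le k/2}\frac{(\nu)_{k-j}(\nu-\lambda)_j}{(\lambda+1)_{k-j}\,j!}\,\frac{\lambda+k-2j}{\lambda}\,C_{k-2j}^\lambda,\qquad\lambda=\frac d2-1,
$$
and the addition theorem. For $d=2$, let $\lambda\to0$. For $d=1$, it is the binomial series of $(1-uv)^{-2\nu}$. When $\alpha=0$, the constant term disappears and $(\nu)_{k-j}$ is replaced by $(k-j-1)!$.

Let $\mathcal E$ be the set of $e$ of degree less than $t$ with $c_e\ne0$. If $\mu=d$, it contains every nonconstant $e$ of degree less than $t$. If $\mu=d-1$, it contains those with $j=0$. Thus $ct^\mu-1\le|\mathcal E|\le t^d$. Each $c_e$ with $e\in\mathcal E$ is a product of at most $t$ ratios, each bounded away from zero, so $|c_e|\ge C^{-t}$.

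Cauchy's estimate on $|z|=1/2$, applied to $(1-ze^{i\omega})^{-\nu}(1-ze^{-i\omega})^{-\nu}$ or its derivative in $\nu$, bounds the degree-$k$ part of (4.6) by $C(2\sigma^2)^k$. So the truncation of (4.6) to degrees less than $2t$ is within $C^t\sigma^{4t}$ of $F$.

Now let $f$ be a polynomial of degree less than $2t$. Interpolate it along each ray at $2t$ equally spaced radii in $[0,\sigma]$. The Lagrange basis for such nodes in $[0,1]$ has coefficients at most $C^t$. Hence the homogeneous parts of $f$ of degree less than $t$ are bounded on the unit sphere by $C^t\sigma^{-t}\sup_{B_\sigma}|f|$. The coefficient of each $e\in\mathcal E$ in $f$ obeys the same bound. By finite-dimensional duality, this coefficient is given by a finitely supported signed measure $\phi_e$ on $B_\sigma$ of total variation at most $C^t\sigma^{-t}$.

Suppose that a matrix $B$ approximates $F$ to within $\sigma^{4t}$ on the union of the supports of these measures. Then the matrix
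$$\big((\phi_e\otimes\phi_{e'})(B)\big)_{e,e'\in\mathcal E}$$
differs from $\operatorname{diag}(c_e)$ by at most $C^t\sigma^{2t}$ in each entry. The constants in these estimates do not depend on $\sigma$. For a small fixed $\sigma$ the matrix is therefore strictly diagonally dominant, and $\operatorname{rank}B\ge|\mathcal E|$. ∎

**Lemma 4.5.** There are $\tau$ and an integer $C_1$ with the following property. Let $q\ge1$ be an integer, and let $S,S'$ be independent uniform samples of $C_1q^\mu$ points from $B_X,B_Y$. With probability at least $0.98$, there are real matrices $E,E'$, each with $q^\mu$ orthonormal columns, such that

- the columns of $E$ are orthogonal to $\mathcal P_q|_S$, and those of $E'$ to $\mathcal P_q|_{S'}$;
- $\sigma_{\min}\big(E^T\mathcal G_\alpha(S,S')E'\big)\ge e^{-C_1q}$.

*Proof.* Truncate the Taylor series of $\mathcal G_\alpha$ at $(x^*,y^*)$ to degree less than $k$ in each variable. The result lies in $\mathcal P_k\otimes\mathcal P_k$, and for small $\tau$ its error on $B_X\times B_Y$ is at most $(C\tau)^k$. Fix $\tau$ so that this is at most $\epsilon_k=2^{-k}(8d)^{-2k}$ for all $k\ge1$.

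Assume that Lemma 2.3 holds for $\mathcal P_k$ on both samples, with weights $w_x$ and $w'_y$. If $B$ is within $\epsilon_k$ of $\mathcal G_\alpha(S,S')$ entrywise, then on all of $B_X\times B_Y$,
$$
|\mathcal G_\alpha(x,y)-w_x^TBw_y'|\le\epsilon_k+2(8d)^{2k}\epsilon_k\le3\cdot2^{-k}.
$$
In Lemma 4.4 take $t=C'q$ so large that $ct^\mu-3\ge q^\mu+2\dim\mathcal P_q$. Then take $k=C''q$ so large that $3\cdot2^{-k}\le e^{-Ct}$. It follows that $\operatorname{rank}B\ge q^\mu+2\dim\mathcal P_q$.

The max-norm is at most the spectral norm, so at least $q^\mu+2\dim\mathcal P_q$ singular values of $\mathcal G_\alpha(S,S')$ exceed $\epsilon_k$. Project on both sides onto the orthogonal complements of the restrictions of $\mathcal P_q$. This changes the matrix by rank at most $2\dim\mathcal P_q$, so $q^\mu$ singular values still exceed $\epsilon_k$. Let $E,E'$ consist of the corresponding singular vectors. Finally, choose $C_1$ so that $e^{-C_1q}\le\epsilon_k$ and the samples are large enough for Lemma 2.3. ∎

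### 4.5 Combining Many Cells

Let $q_0=\lceil2|\alpha|\rceil+2d$. For a constant $M\ge4$, consider a family of $G$ cells of one of two types:

- for $s\ge1$, cells $(M\ell z,0)+\ell(X\cup Y)$ with distinct $z\in\mathbb Z^s$;
- for $s=0$, cells $M^z\ell(X\cup Y)$ with distinct $z\in\mathbb Z$.

Write $\ell_z\le1$ for the size of the cell with index $z$. For $s\ge1$ and any $\ell\le1$, the family of all available cells has $G\asymp\ell^{-s}$.

**Lemma 4.6.** There are constants $M$ and $C_2$ such that the following holds for $n\ge C$ and every integer $q\ge q_0$. If $n\ell_z^d\ge C_2q^\mu$ for all cells of the family, then with probability at least $3/4$,
$$
\operatorname{rk}_\epsilon(K)\ge\tfrac14Gq^\mu,\qquad\epsilon=G^{-1/2}e^{-C_2q}\min_z\ell_z^{-\alpha}.
$$

*Proof.* Each cell contains scaled copies of $B_X$ and $B_Y$, and all these balls are disjoint. Call a cell *good* if both of its balls contain at least $C_1q^\mu$ points of $\Pi$, and randomly chosen subsets $S_z,S_z'$ of that size satisfy Lemma 4.5 after rescaling. For large $C_2$, each cell is good with probability at least $0.9$. By Markov's inequality and (4.1), with probability at least $3/4$ there are $g\ge G/2$ good cells and all their points are particles.

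For good cells form the blocks
$$\mathcal B_{zz'}=(\ell_z\ell_{z'})^{\alpha/2}\,E_z^T\,\mathcal G_\alpha(S_z,S'_{z'})\,E'_{z'}.$$
By homogeneity, $\sigma_{\min}(\mathcal B_{zz})\ge e^{-C_1q}$. For $\alpha=0$, rescaling adds a constant, which $E_z$ annihilates.

For $z\ne z'$, subtract the Taylor polynomial of degree less than $q$ in the variable belonging to the smaller cell, or in $y$ if the sizes are equal. It lies in $\mathcal P_q$ and is annihilated. The distance between the two balls is at least $M\ell|z-z'|/2$ for $s\ge1$, and at least $\max\{\ell_z,\ell_{z'}\}/4$ for $s=0$. Bounding the remainder by (2.1) gives
$$
\|\mathcal B_{zz'}\|_2\le\begin{cases}C^q\,(M|z-z'|)^{-q-\alpha},&s\ge1,\\ C^q\,M^{-|z-z'|(q+\alpha/2)},&s=0,\end{cases}
$$
with $C$ independent of $M$. The sample size $C_1q^\mu$ has been absorbed into $C^q$.

Since $q\ge q_0$, these norms sum to at most $C^qM^{-q/2}$ along each block row and each block column. Fix $M$ so that this is at most $\frac12e^{-C_1q}$ for all $q\ge q_0$. Then $\sigma_{\min}(\mathcal B)\ge\frac12e^{-C_1q}$. Undoing the scaling gives a compression of $K$ of order $gq^\mu$ whose singular values are all at least $\frac12e^{-C_1q}\min_z\ell_z^{-\alpha}$.

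Suppose that $\|K-B\|_{\max}\le\epsilon$ and $\operatorname{rank}B<Gq^\mu/4\le gq^\mu/2$. The selected submatrix of $K$ has order $gC_1q^\mu$. Comparing Frobenius norms gives
$$
(gq^\mu/2)^{1/2}\cdot\tfrac12e^{-C_1q}\min_z\ell_z^{-\alpha}\le gC_1q^\mu\epsilon .
$$
Since $g\le G$, this is false when $C_2$ is large. ∎

## 5 Proof of Theorems

For $s\ge1$ and $\alpha\ne0$, the definition of $\theta$ gives
$$
n^{(\alpha-s/2)/d}=HN^{-1/\theta}=H\delta\,(R/N)^{1/\theta}. \tag{5.1}
$$
Also, $\Phi\asymp R$ when $R\le N$, and $\Phi\asymp\min\{NL^{\mu(1-s/d)},n\}$ when $R>N$. For every $s$ we have $c\le\Phi\le n$.

### 5.1 Expected Rank Growth and Variance

**Proof of Theorem 3.1.** Since $p_\delta\le n$, the event $\Omega^c$ of (4.3) contributes at most $C$ to $\mathbb E[p_\delta^2]$. On $\Omega$,
$$p_\delta\le\operatorname{rk}_\epsilon(K),\qquad\epsilon=\delta H/(2W).$$

*Case 1: $s\ge1$, $\alpha<0$ and $R\le N$.* For $k_0\ge0$, apply Lemma 4.3(b) with $J=1$. At each level $k=k_0+j$ with $j\ge1$, apply Lemma 4.3(a) with $J=0$ and $b=2^{sk_0+\alpha j}$. This level has error $2^{(\alpha-s/2)k_0}2^{\alpha j/2}$ and rank at most $C2^{sk_0}2^{\alpha j}(1+j)$.

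The total rank is at most $C2^{sk_0}$, and the total error is at most $C(2^{sk_0})^{-1/\theta}$. Thus, for every configuration of particles and without using nondegeneracy,
$$
\operatorname{rk}_\epsilon(K)\le C\epsilon^{-\theta}\qquad(0<\epsilon\le1). \tag{5.2}
$$
Here $H=1$ and $W$ is constant, so $p_\delta\le CR$ on $\Omega$.

*Case 2: $s\ge1$, $\alpha>0$ and $R\le N$.* Let $k_0$ be the least nonnegative integer with $n^22^{-Dk_0}\le R$. Then $n^22^{-Dk_0}\asymp R$ and $2^{\alpha k_0}R^{-1/2}\asymp H\delta$.

Keep $\sum_{k>k_0}A_k$ exactly. By (P1) it has at most $\mathcal N(3\eta2^{-k_0})$ nonzero entries. At level $k=k_0-j$, apply Lemma 4.3(a) with $J=0$ and $b=C'W^2R2^{-\alpha j}$. The errors sum to at most $CH\delta/(W\sqrt{C'})$, which is at most $\epsilon$ for large $C'$. Hence, on $\Omega$,
$$
p_\delta\le\mathcal N(3\eta2^{-k_0})+CW^2R\sum_{0\le j<k_0}2^{-\alpha j}\log(2+\xi_j),\qquad \xi_j=2^{\alpha j}Z_{k_0-j}/R.
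$$
By Lemma 4.1, the first term has $L^2$-norm at most $CR$. By (P3) and Lemma 4.1, $\mathbb E[\xi_j]\le C2^{(\alpha+D)j}$. Markov's inequality then gives $\|\log(2+\xi_j)\|_{L^4}\le C(1+j)$. Hölder's inequality and (4.3) bound the $L^2$-norm of the second term by $CR$.

*The choice of level in the remaining cases.* If $L^\mu>n$, then $\Phi\asymp n$ and there is nothing to prove. Otherwise put
$$k_0=\lfloor d^{-1}\log_2(n/L^\mu)\rfloor,$$
and keep $\sum_{k>k_0}A_k$ exactly. By (P1), its rank is at most the number $\mathcal M$ of sources within distance $3\eta2^{-k_0}$ of $X$. This number is binomial with mean at most $Cn2^{-(d-s)k_0}$, so
$$
\|\mathcal M\|_{L^2}\le C2^{sk_0}L^\mu. \tag{5.3}
$$

*Case 3: $s\ge1$ and $R>N$.* By (5.1),
$$2^{(\alpha-s/2)k_0}\le CL^CH\delta(R/N)^{1/\theta}\le H\delta e^{CL}.$$
Lemma 4.3(b) therefore reaches the accuracy $\epsilon$ with some $J\le C(L+\log W)$. So $p_\delta\le\mathcal M+C2^{sk_0}J^\mu$ on $\Omega$. The $L^2$-norm of this bound is at most $C2^{sk_0}L^\mu\asymp NL^{\mu(1-s/d)}$.

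*Case 4: $s=0$.* Here $Z_k\le C$ and $\sum_{1\le k\le k_0}2^{\alpha k}\le CH$. Put $J=\lceil\log_2(C'W/\delta)\rceil$.

Discard the levels $k\le k_0$ with $2^{\alpha k}\le H2^{-J}$. Since $\alpha\neq0$, their norms form a geometric series, and the total error is at most $CH2^{-J}$. At most $\min\{k_0,CJ\}$ levels remain. Apply Lemma 4.3(a) to each of them with $b=1$, for a further error of at most $CH2^{-J}$. For large $C'$ we obtain
$$p_\delta\le C+\mathcal M+CJ^\mu\min\{k_0,J\}\quad\text{on }\Omega .$$
Since $J\le C(L+\log W)$ and $k_0+1\le C\log(1+n/L^\mu)$, the result follows from (4.3) and (5.3). ∎

Corollary 3.2 follows from $\operatorname{Var}(p_\delta)\le\mathbb E[p_\delta^2]$.

### 5.2 Sharpness

**Proof of Theorem 3.3.** Only the lower bound remains. If $\Phi$ is bounded by a constant, it follows from $p_\delta\ge1$ on the event $K\ne0$, which has probability at least $c$. So assume that $\Phi$ is large. Then $n$ is large and $\delta$ is small.

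We show that, for every fixed $\Gamma\ge1$,
$$
\mathbb P\big(\operatorname{rk}_{\Gamma H\delta}(K)\ge c\Phi\big)\ge3/4, \tag{5.4}
$$
where the constants may now depend on $\Gamma$. By (4.4), we can choose $\Gamma$ so that $\|K\|_{\max}\le\Gamma H$ with probability at least $3/4$. Then $p_\delta\ge c\Phi$ with probability at least $1/2$, which proves the theorem.

For a small constant $c_1$, put
$$
q=\lfloor c_1\min\{L,n^{1/\mu}\}\rfloor,\qquad\ell_*=(C_2q^\mu/n)^{1/d}. \tag{5.5}
$$
We take $c_1$ so small that $C_2q^\mu\le\min\{L^\mu,n\}$. In particular, $\ell_*\le1$.

*Case 1: power kernels, $s\ge1$ and $R>C_3N$.* Apply Lemma 4.6 to all cells of size $\ell_*$. By (5.1), its tolerance is at least
$$
\ell_*^{s/2-\alpha}e^{-Cq}\ge H\delta(R/N)^{1/\theta}e^{-C'q}.
$$
Choose $c_1$ so that $C'q\le L/(2\theta)$. Then choose $C_3$ so large that $q\ge q_0$ and the tolerance exceeds $\Gamma H\delta$. This is possible because $R/N=e^L-2$. The rank is at least
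$$c\ell_*^{-s}q^\mu\asymp Nq^{\mu(1-s/d)}\asymp\Phi .$$

*Case 2: power kernels, $s\ge1$, $\alpha<0$ and $R\le C_3N$.* Apply Lemma 4.6 with $q_0$ in place of $q$, to all cells of size $\ell=(c_2R)^{-1/s}$. If $c_2$ is small, then $n\ell^d\ge(c_2C_3)^{-d/s}\ge C_2q_0^\mu$, and the tolerance is at least $c(c_2R)^{-1/\theta}\ge\Gamma\delta$. Also $\ell\le1$, because $R\ge\Phi$ is large. The rank is at least $c\ell^{-s}\asymp R$.

*Case 3: any nondegenerate kernel with $\alpha>0$, $s\ge1$ and $R\le C_3N$.* Apply Lemma 4.2 with $G=c_2R$. Put $t=C(G/n^2)^{1/D}$ and $\ell=G^{-1/s}$, and restrict all matrices to the $g$ selected rows and columns. The ratio $t/\ell$ is as small as we wish when $c_2$ is small.

By (P1), there is a level $k_1$ with $2^{k_1}\le C/\ell$ such that $A_k$ is diagonal for every $k>k_1$. Put $O=\sum_{k\le k_1}A_k$, and let $\|\cdot\|_*$ denote the nuclear norm. By (P2) and $\|UV^T\|_*\le\|U\|_F\|V\|_F$,
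$$\|O\|_{\max}\le C\ell^{-\alpha},\qquad\|O\|_*\le Cg\ell^{-\alpha}.$$
So $K-O$ is diagonal, and by nondegeneracy its diagonal entries have modulus at least $ct^{-\alpha}$. If $\operatorname{rank}B\le g/2$ and $\|K-B\|_{\max}\le\epsilon$, then
$$
\tfrac12cg\,t^{-\alpha}\le\|K-O-B\|_*\le g^{3/2}\epsilon+Cg\ell^{-\alpha}.
$$
Hence $\epsilon\ge cG^{-1/2}t^{-\alpha}\ge c'c_2^{-1/\theta}H\delta$. This exceeds $\Gamma H\delta$ for small $c_2$, so $\operatorname{rk}_{\Gamma H\delta}(K)>g/2\ge cR$.

*Case 4: power kernels and $s=0$.* Put
$$G=1+\min\{q,\lfloor\log_M(1/\ell_*)\rfloor\}.$$
For $0\le z<G$, use the cells of size $\ell_*M^z$ if $\alpha>0$, and those of size $M^{-z}$ if $\alpha<0$. All sizes lie in $[\ell_*,1]$, and $\min_z\ell_z^{-\alpha}\ge He^{-Cq}$.

The tolerance in Lemma 4.6 is therefore at least $He^{-C'q}$. For small $c_1$ this is at least $He^{-L/2}$, which exceeds $\Gamma H\delta$ because $L$ is large.

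If $L^\mu\le n$, then $q\asymp L$ and $G\ge c\min\{L,\log(1+n/L^\mu)\}$. If $L^\mu>n$, then $q^\mu\asymp n$. Either way, $Gq^\mu\ge c\Phi$.

*Case 5: $\mathcal K=f(r)$, $s\ge1$ and $R\le N$.* Write $K=f'(0)K'+K''$, where $K'$ is the matrix of $|x-y|$ and $K''$ comes from a kernel of order $-2$. By (5.2), $\operatorname{rk}_\delta(K'')\le C\delta^{-\theta'}$, where $1/\theta'=1/2+2/s$. Thus $\theta'<\theta$. Case 2 gives, with probability at least $3/4$,
$$
\operatorname{rk}_{\Gamma\delta}(K)\ge\operatorname{rk}_{(\Gamma+1)\delta/|f'(0)|}(K')-C\delta^{-\theta'}\ge c\delta^{-\theta}
$$
for small $\delta$. This completes the proof of (5.4). ∎

### 5.3 The Logarithmic Kernel

**Proof of Theorem 3.4.** For the upper bounds we may assume $r_{\min}\le1/2$, since the complementary event has probability at most $Ce^{-cn}$. Put $h=\log(1/r_{\min})\ge\log2$ and $\epsilon=\delta h/2$. Then $\|K\|_{\max}\ge h$, so $p_\delta\le\operatorname{rk}_\epsilon(K)$. By (P1), $A_k=0$ for $k>Ch$.

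(i) Suppose first that $\epsilon\le3$. Here $m=1$, so in each entry only the level $k^*$ has terms with $q\ge1$. Dropping the terms $q\ge J\ge1$ at all levels therefore causes an error of at most $C8^{-J}$, and leaves rank at most $ChJ^d$. With $J=\lceil\log(C'/\epsilon)\rceil$, the error is at most $\epsilon$ and the rank is at most $C\delta^{-1}\epsilon J^d\le C/\delta$.

Now suppose that $\epsilon>3$, and put $\rho(y)=\max\{|y|,r_{\min}\}$. Since $x\cdot y\le0$, every target $x$ and source $y$ satisfy $|x-y|\ge\rho(y)$. For another source $y'$, the triangle inequality gives $|x-y'|\le(2+\rho(y')/\rho(y))|x-y|$. Hence
$$
\big|\log|x-y|-\log|x-y'|\big|\le\log3+|\log\rho(y)-\log\rho(y')|.
$$
The values $\log\rho(y_j)$ lie in an interval of length at most $Ch$. Split it into at most $C/\delta$ intervals of length at most $\epsilon/2$, and replace all columns belonging to one interval by a single representative. The error is at most $\epsilon$ and the rank is at most $C/\delta$.

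(ii) Concatenate the matrices $8^{q/2}U_{k,q}$ into $U$ and the matrices $8^{-q/2}V_{k,q}$ into $V$, over all $q\ge0$ and $k\le Ch$. Then $K-K_0=UV^T$, and all rows have Euclidean norm at most $C\sqrt h$. The $2n$ rows span a finite-dimensional space, so Lemma 2.2 applies and gives $p_\delta\le C\delta^{-2}\log(2n)$.

For the lower bound we use a standard packing argument for perturbed identity matrices (see [1] for stronger forms). We may assume that $n$ is large. Put $h_0=(2/D)\log n$, and apply Lemma 4.2 with $G=n^\gamma$ for a small fixed $\gamma>0$. Together with (4.4), this shows that with probability at least $1/2$:

- $\|K\|_{\max}\le1.1h_0$;
- some submatrix of order $g\ge cn^\gamma$ has diagonal entries of modulus at least $0.9h_0$ and off-diagonal entries of modulus at most $0.1h_0$.

Restrict to this submatrix an approximant of rank $r$ with relative error less than $1/8$. Its $g$ rows have $\ell_\infty$-norm at most $2h_0$ and mutual distances greater than $h_0/2$. They lie in a space of real dimension at most $2r$. Comparing volumes gives $g\le9^{2r}$, so $r\ge c\log n$.

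(iii) The upper bound is trivial if $L^\mu>n$. Otherwise choose $k_0$ as in Section 5.1, keep the levels $k>k_0$ exactly, and take $J=\lceil C'L\rceil$. For $s\ge1$, Lemma 4.3(b) gives error at most $2^{1-J}$. For $s=0$, Lemma 4.3(a) with $b=1$ gives error at most $k_02^{-J}$, where $k_0\le CL$ because $n\le1/\delta$. Both errors are at most $\epsilon$ for large $C'$. By (5.3), the rank has $L^2$-norm at most $C\Phi_0$.

For the lower bound we may assume that $n$, and hence $L$, is large. Take $q$ and $\ell_*$ from (5.5). Use all cells of size $\ell_*$ if $s\ge1$, and all cells of size $\ell_*M^z\le1$, $z\ge0$, if $s=0$. Then $Gq^\mu\ge c\Phi_0$ and $G\le n\le1/\delta$.

For small $c_1$, the tolerance in Lemma 4.6 is at least $\delta^{1/2}e^{-C_2q}\ge c\delta^{3/4}$. On the event (4.4), this exceeds $\delta\|K\|_{\max}$, which is at most $C\delta\log(1/\delta)$. So $p_\delta\ge c\Phi_0$ with probability at least $1/2$. ∎

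## 6 Relation to the Numerical Results

We report no new experiments. Those of [16] use $\delta=10^{-12}$ and $n\le32000$. For the kernels of nonzero order and $d'\ge1$ they have $\delta^{-\theta}\ge10^8>n$, so they lie well outside the range $\delta^{-\theta}\le n^{d'/d}$ in which the rank has stopped growing.

The numerical rank is also commonly measured by the number $r_\delta$ of singular values $\sigma_k\ge\delta\sigma_1$. From $\|A\|_{\max}\le\|A\|_2\le n\|A\|_{\max}$ we get $p_{n\delta}\le r_\delta\le p_{\delta/n}$. If $n\ge2$ and $\delta\le n^{-C}$ with $C$ large, the rates at the tolerances $n\delta$ and $\delta/n$ are both comparable to $\Phi_0$. Theorems 3.3(i) and 3.4(iii) therefore give, for every model kernel,
$$\mathbb E[r_\delta]\asymp\Phi_0\qquad(n\ge2,\ \delta\le n^{-C}).$$

Saturation at fixed $\delta$ is not peculiar to the max-norm. For $d\ge2$, all seven kernels of Table 1 are square integrable on $X\times Y$, so $\mathbb E\|K\|_F^2\le Cn^2$. Each kernel stays close to a nonzero constant on some product of two balls, so $\sigma_1\ge cn$ except with probability $Ce^{-cn}$. Since $r_\delta\le\|K\|_F^2/(\delta\sigma_1)^2$, it follows that $\mathbb E[r_\delta]\le C\delta^{-2}$.

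## 7 Conclusion

For nondegenerate kernels of nonzero order, the max-rank of the interaction between neighboring cubes has mean and variance bounded in $n$ at every fixed accuracy. For non-polynomial power kernels its expectation has exact order $\Phi(n,\delta)$. When $d'\ge1$, this order passes through three regimes as the accuracy increases: a power of $1/\delta$, then $n^{d'/d}$ times a power of a logarithm, and finally full rank.

Three questions remain open here. For the logarithmic kernel with $\delta>1/n$, we have not determined the dependence on $\delta$. For kernels other than the model kernels, our lower bounds cover only $d'\ge1$ and $\delta^{-\theta}\le n^{d'/d}$. Finally, our theorems concern the existence of approximations, and we have not studied the cost of computing them.
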